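# Rare Events and Weak Proxies in Trials With External Controls: Sharp Limits for Wald Inference With Binary Negative Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal estimates of HIV incidence under placebo are reported with Wald intervals, which in general fail when the negative controls are weak. We show that a low event rate can prevent this failure, and we determine where the protection ends. Our main setting has a binary confounder, binary negative controls, saturated bridge functions and a known censoring distribution. The event probability has order $p\to0$, and the $n$ participants fall into $J\le n^{3/5}$ comparable strata, each with many expected events. The negative control exposure may be arbitrarily weak. If the correlation between the bridge residual and the negative control outcome is at most $\rho\to0$, the worst-case coverage at critical value $z^*$ converges to
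$$\Phi(z^*-\kappa)-\Phi(-z^*-\kappa),\qquad \kappa^2=\lim\frac{2J\rho^2}{3\log(eJ)}.$$
When events are rare at both confounder levels and the negative control outcome has fixed strength, the interval is therefore uniformly valid if and only if $J=o\{p^{-1}\log(1/p)\}$. We also prove validity for general linear bridges of size $O(p)$ with $o(1/p)$ parameters, under a leverage condition. Two examples mark further limits. The $\log(-\log)$ transformation can make an inert drug appear effective with probability tending to $1/2$. If both proxies may be weak, leaving the negative control exposure unrecorded in the primary trial can lengthen every valid interval by an unbounded factor.

*Keywords:* active-controlled trials, proximal causal inference, self-normalization, weak identification

## 1 HIV Prevention Trials With Weak Proxies

### 1.1 HPTN 083 and its external control

HPTN 083 compared two active prophylaxis regimens and had no placebo arm. Song et al. (2026) estimated the missing placebo incidence from the placebo arm of the AMP study, in which one-year incidence was about 3%. Geographic region was their negative control exposure (NCE), and baseline sexually transmitted infection was their negative control outcome (NCO).

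Their semiparametric method builds on Miao et al. (2018) and Cui et al. (2024). It assumes a binary confounder and does not need the NCE in the primary trial. Inference uses a sandwich variance and a Wald interval on the $\log(-\log)$ scale.

### 1.2 Gaps in existing theory

The estimator divides by the association between the NCE and the NCO in the external study. Identification needs this association to be nonzero, whereas the usual normal approximation needs it to be large relative to its sampling error. The latter is demanding for an external arm of 898 participants. It is more demanding for the nonparametric estimator, which has one denominator in each covariate stratum. We ask whether the requirement can be dropped, and for how many strata.

### 1.3 Review of inference under weak identification

Gleser and Hwang (1987) and Dufour (1997) proved general impossibility results for weakly identified parameters. Smucler et al. (2025) extended them to proximal functionals. They showed that Wald intervals are not uniformly valid and constructed a conservative alternative for binary variables. Graham and Rotnitzky (2026) discuss undercoverage with weak discrete proxies. Positive results are available under a strong identification condition on the functional (Bennett et al., 2022), or under rate conditions on the strength of the proxies (Wang et al., 2026).

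The closest positive results concern a single instrumental variable ratio. Lee et al. (2022) and Angrist and Kolesár (2024) showed that its conventional 5% test is valid at every instrument strength when the endogeneity correlation is below about 0.565. We take from them the idea that low endogeneity can substitute for strength. Their analysis does not cover a sum of many ratios, in which small biases accumulate and some denominators are close to zero.

Our argument also draws on the first-order bias expansion of Nagar (1959). Accumulation of bias is familiar from models with many instruments (Bekker, 1994), and the moderating effect of studentization on heavy tails from Logan et al. (1973).

### 1.4 Contributions and organization

Our main result, Theorem 2, gives the exact limiting worst-case coverage of the saturated proximal Wald interval over all configurations of NCE strength. Its proof rests on a sharp bound for the studentized bias of a sum of weakly identified ratios.

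Section 2 states this result, together with a sufficient condition for general linear bridges. Section 3 examines the transformation and the data requirements of Song et al. Section 4 discusses limitations. All proofs are in the Supplement.

## 2 Methods

### 2.1 Notation and setup

We observe $n$ independent and identically distributed participants, with $R=0$ in the primary trial and $R=1$ in the external study. Let $n_r$ be the number with $R=r$. The baseline variables are covariates $X$, an NCE $Z$ and an NCO $W$. The target is $\theta=P\{T^*(0)\le t\mid R=0\}$, where $T^*(0)$ is the time to infection under placebo.

Fix $c\in(0,1/4]$. For an external participant with follow-up time $T$ and event indicator $\Delta$, put
$$Y=\frac{\Delta I(T\le t)}{G(T\mid Z,X)},\qquad g=E(Y\mid W,Z,X,R=1).$$
The censoring survival function $G$ is taken as known, with $G\ge c$ on $[0,t]$. Thus $Y\in\{0\}\cup[1,1/c]$. The law of the data and the quantities $p,k,J,\rho$ below may depend on $n$.

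**Assumption 1 (Linear outcome bridge).** The vectors $\phi(W,X),\psi(Z,X)\in\mathbb R^k$ are known, and the span of $\phi$ contains the constants. Some $h$ in that span satisfies
$$E(Y-h\mid Z,X,R=1)=0,\qquad \theta=E(h\mid R=0).$$
Also $c\le P(R=1)\le1-c$.

These two equations are the outcome bridge identification in Theorem 1 of Song et al.

**Assumption 2 (Rare event).** We have $cp\le g\le p$, where $p\to0$ and $np/k\to\infty$.

Let $\hat h$ in the span of $\phi$ and $\hat q$ in the span of $\psi$ solve
$$\sum_{R_i=1}\psi_i(Y_i-\hat h_i)=0,\qquad \sum_{R_i=1}\hat q_i\phi_i=\frac1{n_0}\sum_{R_i=0}\phi_i .$$
The proximal estimator and its sandwich variance are
$$\hat\theta=\frac1{n_0}\sum_{R_i=0}\hat h_i=\sum_{R_i=1}\hat q_iY_i,$$
$$\hat V=\sum_{R_i=1}\hat q_i^2(Y_i-\hat h_i)^2+\frac1{n_0^2}\sum_{R_i=0}(\hat h_i-\hat\theta)^2. \tag{1}$$
The Wald interval is $\mathcal I_n=\hat\theta\pm z^*\hat V^{1/2}$, where $z^*=\Phi^{-1}(1-\alpha/2)$. If the equations are singular or $n_0=0$, we set $\mathcal I_n=\mathbb R$.

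An interval is *uniformly valid* over a sequence of models if its smallest coverage over the model has limit inferior at least $1-\alpha$.

### 2.2 Wald inference with an arbitrarily weak NCE

#### 2.2.1 General linear bridges

**Theorem 1 (Validity under rare events).** Let $kp\to0$. The interval $\mathcal I_n$ is uniformly valid over the laws that satisfy Assumptions 1–2 and
$$|h|\le p/c,\qquad \psi^\top\{E(\psi\psi^\top\mid R=1)\}^{-1}\psi\le k/c .$$

The theorem permits continuous proxies and any confounder. It requires neither a treatment bridge nor a lower bound on the association between $Z$ and $W$. The choice $\phi=(1,W,X)$, $\psi=(1,Z,X)$ gives the additive specification of Song et al.

There is no conflict with the impossibility results, which require a valid interval to be long at weakly identified laws. Here the parameter ranges over a set of size $O(p)$, and the Wald interval can be much longer than that.

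#### 2.2.2 Saturated bridges with binary negative controls

We now consider the binary model of Song et al., with no restriction on how the bridges depend on $X$.

**Assumption 3 (Binary model).** We have $U\in\{-1,1\}$, $Z,W\in\{0,1\}$ and $X\in\{1,\dots,J\}$, with $J\le n^{3/5}$. In addition:

(a) $(Z,R)\perp (T^*(0),W)\mid U,X$, and positivity holds. In the external study, censoring is independent of $(T^*(0),W,U)$ given $(Z,X)$, and $U$ is associated with both $Z$ and $W$ in every stratum.

(b) $c/J\le P(R=r,Z=z,X=x)\le1/(cJ)$ for all $r,z,x$, and $c\le P(W=1\mid R,Z,X)\le1-c$.

(c) $\phi$ and $\psi$ are the indicators of the levels of $(W,X)$ and $(Z,X)$, so $k=2J$.

Part (a) restates their Assumptions 1\* and 2–4. Under Assumption 3, the function $h$ defined by $E(h\mid U,X)=P\{T^*(0)\le t\mid U,X\}$ is the unique bridge, and Assumption 1 holds.

Let $\mathcal P_n(\rho)$ be the set of laws satisfying Assumptions 2–3 and
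$$|\operatorname{corr}(Y-h,W\mid Z=z,X=x,R=1)|\le\rho\quad\text{for all }z,x .$$
Write $L=\log(eJ)$.

**Theorem 2 (Exact worst-case coverage).** Suppose that $0<\rho\to0$ and
$$\kappa_n:=\rho\sqrt{\frac{2J}{3L}}\longrightarrow\kappa\in[0,\infty].$$
Then
$$\lim_{n\to\infty}\ \inf_{P\in\mathcal P_n(\rho)}P(\theta\in\mathcal I_n)=\Phi(z^*-\kappa)-\Phi(-z^*-\kappa). \tag{2}$$

For a nominal 95% interval, the limit is 0.92 at $\kappa=1/2$, 0.83 at $\kappa=1$ and 0.48 at $\kappa=2$. For finite $\kappa$, equating (2) to the desired level gives the smallest constant critical value that restores validity.

The constant $2/3$ can be understood as follows. Suppose each stratum's standardized denominator $D_x$ is approximately $N(\mu,1)$. For large $\mu$, the accumulated bias is about $\rho\sqrt J/\mu$ standard errors, so weakening the NCE makes coverage worse. However, the sandwich variance contains terms of order $D_x^{-4}$. Once $\mu^2$ falls below $\tfrac32\log J$, some denominator is smaller than $J^{-1/4}$ and inflates the variance enough to conceal the bias. The worst case lies at this transition. The proof shows that no mixture of strengths and weights does worse.

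The bound is attained within the following family, which we also use in Section 3.

**Example 1.** Let $R,Z,X$ be independent and uniform, with no censoring. Take $\zeta,\omega\in(0,\tfrac12]$ and $\gamma,\delta\in[0,\tfrac12]$, and set
$$E(U\mid R=1,Z,X)=\zeta(2Z-1),\qquad E(U\mid R=0,Z,X)=\delta+\tfrac14(2Z-1).$$
Given $(U,R,Z,X)$, let $W$ and the event $\{T^*(0)\le t\}$ be independent, with
$$P(W=1\mid U)=\tfrac12(1+\omega U),\qquad P\{T^*(0)\le t\mid U\}=\tfrac p2(1+\gamma U).$$
Given whether this event occurs, $T^*(0)$ has a fixed distribution, independently of the other variables. The distributional conditions in Assumptions 2–3 hold, and
$$h=\tfrac p2\{1+\gamma(2W-1)/\omega\},\qquad \theta=\tfrac p2(1+\gamma\delta).$$

To express Theorem 2 through the event rate, let $\mathcal R_n(\omega_0)$ be the set of laws satisfying Assumptions 2–3 and
$$P\{T^*(0)\le t\mid U,X\}\le p,$$
$$|P(W=1\mid U=1,X)-P(W=1\mid U=-1,X)|\ge\omega_0 .$$
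The first condition quantifies the rare event assumption of Song et al. The second concerns only the NCO.

**Corollary 1 (Sharp number of strata).** Fix $\omega_0\in(0,\tfrac12]$. The interval $\mathcal I_n$ is uniformly valid over $\mathcal R_n(\omega_0)$ if and only if $Jp/L\to0$, that is,
$$J=o\{p^{-1}\log(1/p)\}.$$
If $Jp/L\to\infty$, its worst-case coverage tends to zero.

The laws used for the converse satisfy the two bounds in Theorem 1. The condition $kp\to0$ there is therefore sharp up to a logarithmic factor.

## 3 Case Study: Implications for HIV Prevention Trials

### 3.1 Statistical inference on the transformed scale

Song et al. apply the delta method to $\Lambda(\hat\theta)$, where $\Lambda(s)=\log(-\log s)$. They test efficacy by comparing it with the transformed incidence in an active arm. Wald tests are known to depend on the parametrization (Gregory and Veall, 1985). In this setting the transformation can remove the protection of Theorem 1 entirely.

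**Theorem 3 (Failure after transformation).** In Example 1, take $J=1$, $\omega=\delta=\tfrac12$ and $\gamma=0$. Suppose that $p\to0$, $np\to\infty$ and $np\zeta^2\to0$. Then $P(0<\hat\theta<1)\to1/2$. Conditionally on $0<\hat\theta<1$, each of the following has probability tending to one:

(a) The back-transformed Wald interval lies entirely above $\theta$.

(b) If a fixed positive fraction of the primary trial is randomized to an inert drug, the transformed Wald test declares that drug superior to placebo.

This example has no confounding and a strong NCO, and the untransformed interval is valid by Theorem 1. The association between $Z$ and $W$, pooled over the two studies, has risk difference at least $1/16$. It therefore passes the check recommended by Song et al. with probability tending to one. Even the external first-stage $F$ statistic may diverge, because its noncentrality has order $n\zeta^2$ and need only be $o(1/p)$.

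### 3.2 Recording the NCE in the primary trial

The NCO condition in Corollary 1 involves $U$, but the primary trial can verify it if $Z$ is recorded there. Define a *screened interval* that equals $\mathcal I_n$ when
$$|\hat P(W=1\mid R=0,Z=1,X=x)-\hat P(W=1\mid R=0,Z=0,X=x)|\ge\tfrac1{10}$$
for every $x$, and equals $[0,1]$ otherwise. The model $\mathcal R_n(0)$ allows both proxies to be arbitrarily weak.

**Theorem 4 (Value of the primary NCE).**

(a) If $Jp/L\to0$, the screened interval is uniformly valid over $\mathcal R_n(0)$.

(b) Let $J=1$, $p\to0$ and $np\to\infty$. Let $P^\circ$ be Example 1 with $\zeta=1/n$, $\omega=\tfrac12$ and $\gamma=\delta=0$. Under $P^\circ$, the screened interval has length $O_p(\sqrt{p/n})$. In contrast, every interval that is uniformly valid over $\mathcal R_n(0)$ and does not use $Z$ in the primary trial has length at least $p/8$, with $P^\circ$-probability at least $1-2\alpha-o(1)$.

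The ratio of these lengths has order at least $\sqrt{np}$, the square root of the expected number of external infections. The lower bound uses the indistinguishability argument of Gleser and Hwang (1987) and Dufour (1997).

## 4 Discussion

Rare events reduce precision, but with an informative NCO they also make the bridge residual nearly uncorrelated with the estimated denominators. This permits valid Wald inference at any NCE strength, up to a sharp number of strata. The results support using the untransformed scale when the estimate is imprecise. They also support recording the NCE in the primary trial, although identification does not require it.

Several limitations remain. A valid interval may be long. Formula (2) is a limit involving $\log J$, and we do not claim numerical accuracy for small $J$. Theorem 2 concerns the interval based on (1), so it does not rule out bias-corrected alternatives. We have not treated estimated censoring weights, the bootstrap or the two-stage Cox estimator. Finally, we have not reanalyzed the trial data, and Theorem 3 does not show that the reported efficacy of cabotegravir is mistaken.

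---

# SUPPLEMENTARY MATERIAL

## S1 Technical Proofs

We prove uniform statements along an arbitrary sequence of laws in the model, passing to subsequences when needed. The positive constants $C,c_1$ depend only on $c$ and may change between lines.

Let $\mathcal B$ be generated by all $(R_i,X_i,Z_i,W_i)$. Whether the estimator exists is determined by $\mathcal B$, and $\mathcal I_n$ covers when it does not. Statements involving the estimator are understood on the event that it exists. Sums over $i$ run over external participants unless marked otherwise.

### S1.1 Proof of Theorem 1

Define
$$S^2=\sum_i\hat q_i^2E(Y_i^2\mid\mathcal B),\qquad N=S^{-1}\sum_i\hat q_i(Y_i-g_i),\qquad B=\sum_i\hat q_i(g_i-h_i).$$
The weights balance every function in the span of $\phi$, including $h$. Hence
$$\hat\theta-\theta=SN+B+E_0,\qquad E_0=n_0^{-1}\sum_{R_i=0}h_i-\theta. \tag{S1}$$
Since $Y\le Y^2\le Y/c$ and $\sum_i\hat q_i=1$, we have $S^2\asymp p\|\hat q\|^2\ge p/n$. Thus $E_0=o_p(S)$ whenever $\sup|h|=o(\sqrt p)$.

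**Lemma S1.** Suppose Assumption 2 holds and $\max_i\hat q_i^2\le Ck\|\hat q\|^2/n$ with probability tending to one. Then the conditional distribution function of $N$ given $\mathcal B$ converges uniformly to $\Phi$ in probability, and $\sum_i\hat q_i^2Y_i^2=\{1+o_p(1)\}S^2$.

*Proof.* Because $g_i^2\le pE(Y_i^2\mid\mathcal B)$, the conditional variance of $N$ lies in $[1-p,1]$. The $Y_i$ are bounded and conditionally independent, so the Berry–Esseen error is at most
$$C\max_i|\hat q_i|/S\le C\{k/(np)\}^{1/2}.$$
The ratio $\sum_i\hat q_i^2Y_i^2/S^2$ has conditional mean one and conditional variance at most $Ck/(np)$. ∎

To check the hypothesis of the lemma, normalize $E(\psi\psi^\top\mid R=1)=I$. Given $n_1$, the expected squared Frobenius distance of $n_1^{-1}\sum_i\psi_i\psi_i^\top$ from $I$ is at most $k^2/(cn_1)$. This tends to zero, since $k^2/n=(kp)\{k/(np)\}$. The smallest eigenvalue therefore exceeds $1/2$ with probability tending to one, and then
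$$\max_i\hat q_i^2\le 2k\|\hat q\|^2/(cn_1).$$

Let $\Pi$ project onto the span of the sample values of $\psi$. Given all $(R_i,Z_i,X_i)$, the variables $g_i-h_i$ are independent, centered and bounded by $Cp$. Thus $E\|\Pi(g-h)\|^2\le Ckp^2$. As $\hat q$ belongs to that span,
$$|B|\le\|\hat q\|\,\|\Pi(g-h)\|=O_p(\sqrt{kp})\,S=o_p(S).$$

Finally, let $\Pi'$ project onto $\{(\hat q_i\,b^\top\phi_i)_i:b\in\mathbb R^k\}$, and put $y=(\hat q_iY_i)_i$. This projection is $\mathcal B$-measurable, and $\hat V\ge\|y\|^2-\|\Pi'y\|^2$. Moreover,
$$E(\|\Pi'y\|^2\mid\mathcal B)\le p^2\|\hat q\|^2+Ckp\max_i\hat q_i^2\le C(p+k^2/n)S^2.$$
Lemma S1 gives $\hat V\ge\{1-o_p(1)\}S^2$. The theorem follows from (S1) and the normal limit of $N$. ∎

### S1.2 Proof of Theorem 2

**Step 1: Representation by strata.** Put $m=n/J$. Then $mp\to\infty$, $m\ge J^{2/3}$ and $m/L\to\infty$.

For external cell $(x,z)$, let $n_{xz}$ be its size and let $\hat w_{xz},\hat y_{xz}$ be the sample means of $W,Y$. Let $w_{xz}$ and $\sigma_{xz}^2\asymp p$ be the population means of $W$ and $Y^2$. For primary stratum $x$, let $\hat\pi_x$ be its share of the primary sample and $\hat w_{x*}$ its mean of $W$.

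By Chernoff's bound, the following hold uniformly over cells with probability tending to one:

- The cell counts are $1+o(1)$ times their expectations.
- The sample means of $W$ differ from their expectations by $o(1)$.
- The sample means $\hat y_{xz}$ are $o(1)$.

Within a cell, $g-h$ is centered and affine in $W$. We can therefore write
$$g-h=r_{xz}\sigma_{xz}\frac{W-w_{xz}}{\{w_{xz}(1-w_{xz})\}^{1/2}}.$$
The cell mean of $\operatorname{Var}(Y\mid W,Z,X,R=1)$ lies between $(1-p)\sigma_{xz}^2$ and $\sigma_{xz}^2$. If $\varrho_{xz}$ denotes the correlation in the definition of $\mathcal P_n(\rho)$, it follows that
$$r_{xz}^2=\{1+O(p)\}\frac{\varrho_{xz}^2}{1-\varrho_{xz}^2}. \tag{S2}$$
Hence $|r_{xz}|\le\{1+o(1)\}\rho$ and $|h|\le p+C\rho\sqrt p=o(\sqrt p)$, so $E_0=o_p(S)$. Lemma S1 applies because $\hat q_i$ is constant on cells of size comparable to $m$.

Define
$$s_{xz}^2=\frac{w_{xz}(1-w_{xz})}{n_{xz}},\qquad s_x^2=s_{x0}^2+s_{x1}^2,$$
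$$\xi_{xz}=\frac{\hat w_{xz}-w_{xz}}{s_{xz}},\qquad a_x=\frac{(-s_{x0},s_{x1})}{s_x}.$$
The vector $a_x=(a_{x0},a_{x1})$ has unit length, and both coordinates are bounded away from zero. The standardized denominator is
$$D_x=\frac{\hat w_{x1}-\hat w_{x0}}{s_x}=\mu_x+a_x^\top\xi_x,\qquad \mu_x=\frac{w_{x1}-w_{x0}}{s_x}.$$
The corresponding numerators are
$$F_{x0}=\frac{\hat w_{x1}-\hat w_{x*}}{s_x},\qquad F_{x1}=\frac{\hat w_{x*}-\hat w_{x0}}{s_x}.$$

Let $\mathcal A$ be generated by all $(R_i,X_i,Z_i)$ and the primary values of $W_i$. Given $\mathcal A$, the $\xi_{xz}$ are independent standardized binomial variables. They are uniformly sub-Gaussian by Hoeffding's inequality. We also have
$$F_{xz}=f_{xz}+a_{x,1-z}\xi_{x,1-z},\qquad f_{x0}+f_{x1}=\mu_x,$$
where $f_{xz}$ is $\mathcal A$-measurable.

Solving the balancing equations gives $\hat q_i=\hat\pi_xF_{xz}/(n_{xz}D_x)$ in cell $(x,z)$. Put
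$$u_{xz}=\tau_{xz}F_{xz}/D_x,\qquad \tau_{xz}=\hat\pi_x\sigma_{xz}/\sqrt{n_{xz}}\asymp\tau:=\sqrt{p/(nJ)}.$$
Then
$$B=\sum_{x,z}u_{xz}r_{xz}\xi_{xz},\qquad S^2=\{1+o_p(1)\}\sum_x\|u_x\|^2. \tag{S3}$$
Since $F_{x0}+F_{x1}=D_x$, we also have $\|u_x\|\ge c_1\tau$.

**Step 2: The sandwich variance.** The fitted slope in stratum $x$ is
$$\hat\beta_x=(\hat y_{x1}-\hat y_{x0})/(s_xD_x).$$
Fitted residuals have mean zero in each cell. With cell subscripts omitted, their mean square is
$$\overline{Y^2}-\hat y^2-2\hat\beta\,\widehat{\operatorname{Cov}}(Y,W)+\hat\beta^2\hat w(1-\hat w).$$
Here $|\widehat{\operatorname{Cov}}(Y,W)|\le\hat y\le\overline{Y^2}$. The two middle terms are therefore bounded in absolute value by $\hat y\,\overline{Y^2}$ and $\hat y^{1/2}(\hat\beta^2+\overline{Y^2})$. Since $\hat y=o(1)$ uniformly, Lemma S1 shows that the first sum in (1) equals
$$\{1+o_p(1)\}(S^2+Q),\qquad Q\asymp p^{-1}\sum_x\|u_x\|^2\hat\beta_x^2.$$

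Let $M=\max_x\|u_x\|/|D_x|$, and take a $\mathcal B$-measurable maximizing stratum. For that stratum, put $H=\sqrt{m/p}\,(\hat y_{x1}-\hat y_{x0})$. Then $Q\ge c_1M^2H^2$. The conditional variance of $H$ is bounded away from zero, so Berry–Esseen gives
$$P(|H|\le v\mid\mathcal B)\le Cv+C(mp)^{-1/2}.$$
Consequently,
$$\hat V\ge\{1-o_p(1)\}S^2,\qquad M=O_p(\hat V^{1/2}). \tag{S4}$$

We also need an upper bound when $\max_{x,z}|r_{xz}\xi_{xz}|\le1$ with probability tending to one. The conditional mean of $\hat y_{xz}$ given $\mathcal B$ is the cell average of $h$ plus $r_{xz}\sigma_{xz}\xi_{xz}/\sqrt{n_{xz}}$. Its conditional variance is at most $Cp/m$. Using $|h|=o(\sqrt p)$, we obtain, uniformly in $x$,
$$E(\hat\beta_x^2+\hat y_{x0}^2\mid\mathcal B)\le o(p)+Cp/D_x^2.$$
In stratum $x$, $|\hat h|\le\hat y_{x0}+|\hat\beta_x|$. The second term in (1) is therefore at most
$$\frac C{nJ}\sum_x(\hat\beta_x^2+\hat y_{x0}^2)\le\frac Cp\sum_x\|u_x\|^2(\hat\beta_x^2+\hat y_{x0}^2).$$
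Conditional Markov inequalities for this term and for $Q$ yield
$$\hat V=\{1+o_p(1)\}S^2+O_p\Big(\sum_x\|u_x\|^2/D_x^2\Big). \tag{S5}$$

**Step 3: Small denominators.**

**Lemma S2.** Let $J\to\infty$. On the event that the cell counts are as in Step 1, the following hold uniformly over strata with $\mu_x^2\le2L$.

(a) For $J^{-0.3}\le v\le1$,
$$P(|D_x|\le v\mid\mathcal A)\le v\,e^{-\mu_x^2/2}J^{o(1)}.$$

(b) For $J^{-0.3}\le v\le J^{-0.2}$,
$$P(|D_x|\le v,\ |F_{x1}|\ge c_1\mid\mathcal A)\ge v\,e^{-\mu_x^2/2}J^{-o(1)}.$$

*Proof.* Omit $x$. The vector $\xi$ lies on a rectangular lattice with mesh $O(m^{-1/2})=O(J^{-1/3})$.

We use the local de Moivre–Laplace theorem (Feller, 1968, Section VII.3). At lattice points of size $o(m^{1/6})$, a standardized binomial probability equals $1+o(1)$ times the mesh times the normal density. Stirling's formula gives this uniformly for success probabilities in $[c,1-c]$.

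Within the disc of radius $L$, each point therefore has $1+o(1)$ times the standard Gaussian mass of its lattice rectangle. The probability outside the disc is at most $Ce^{-c_1L^2}$.

Since the mesh is $o(v)$, the probability in (a) is at most
$$\{1+o(1)\}\{\Phi(2v-\mu)-\Phi(-2v-\mu)\}+Ce^{-c_1L^2}.$$
This proves (a), because $e^{2|\mu|}=J^{o(1)}$.

For (b), let $\xi'=a_1\xi_0-a_0\xi_1$ be the coordinate orthogonal to $a$. Then
$$F_1=(f_1-a_0^2\mu)+a_0^2D+a_0a_1\xi'.$$
On one of the two rectangles $\{|D|\le v,\ 1\le\pm\xi'\le2\}$, the first and last terms have the same sign. There $|F_1|\ge|a_0a_1|-v\ge c_1$. This rectangle lies in the disc. After shrinking it by the diameter of a lattice rectangle, its Gaussian mass is still at least $c_1ve^{-\mu^2/2}$. ∎

**Step 4: A sharp bound on the bias.**

**Lemma S3.** If $J\to\infty$, then
$$|B|\le\kappa_n\big[\{1+o_p(1)\}S+o_p(1)M\big].$$

*Proof.* With probability tending to one, $\max_x\|\xi_x\|\le C\sqrt L$. By (S3) and Cauchy–Schwarz, any possibly random set of $O_p(J/L^3)$ strata contributes
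$$O_p(\rho S\sqrt J/L)=o_p(\kappa_nS)$$
to $B$. We call such a set negligible.

Fix $\varepsilon\in(0,0.2)$. Call stratum $x$ *strong* if $\mu_x^2>(3/2-\varepsilon)L$, and *weak* otherwise. This classification is $\mathcal A$-measurable.

*Strong strata.* Put $I_x=I(\|\xi_x\|\le L^{1/4})$. Since $P(I_x=0\mid\mathcal A)\le Ce^{-c_1\sqrt L}$, the strata with $I_x=0$ are negligible. Let
$$\bar u_{xz}=\tau_{xz}f_{xz}/\mu_x,\qquad \bar S^2=\sum_{x\text{ strong}}\|\bar u_x\|^2.$$
We have $\|\bar u_x\|\ge c_1\tau$ because $f_{x0}+f_{x1}=\mu_x$. When $I_x=1$, expanding the denominator gives
$$u_{xz}=\bar u_{xz}+\frac{\tau_{xz}a_{x,1-z}\xi_{x,1-z}-\bar u_{xz}a_x^\top\xi_x}{\mu_x}+O\Big(\frac{\|\bar u_x\|\,\|\xi_x\|^2}{L}\Big).$$
The coordinates of $\xi_x$ are centered, uncorrelated and of unit variance. Truncation changes these moments by $O(e^{-c_1\sqrt L})$. Thus, given $\mathcal A$, the variable $I_x\sum_zu_{xz}r_{xz}\xi_{xz}$ has mean
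$$-\mu_x^{-1}\sum_z\bar u_{xz}r_{xz}a_{xz}+O(\rho\|\bar u_x\|/L)$$
and variance at most $C\rho^2\|\bar u_x\|^2$. By conditional independence, the summed remainders and fluctuations are
$$O_p\{\rho\bar S(1+\sqrt J/L)\}=o_p(\kappa_n\bar S).$$

The expansion also shows that $\|u_x\|=\{1+o(1)\}\|\bar u_x\|$ when $I_x=1$. Markov's inequality gives $\sum_{x\text{ strong}}(1-I_x)\|\bar u_x\|^2=o_p(\bar S^2)$. Hence $\bar S\le\{1+o_p(1)\}S$, and the contribution of the strong strata is
$$B_{\rm strong}=-\sum_{x\text{ strong}}\frac1{\mu_x}\sum_z\bar u_{xz}r_{xz}a_{xz}+o_p(\kappa_nS). \tag{S6}$$
Since $\|a_x\|=1$, two applications of Cauchy–Schwarz give
$$|B_{\rm strong}|\le\{(1-2\varepsilon/3)^{-1/2}+o_p(1)\}\kappa_nS.$$

*Weak strata.* If there are at most $\lceil J/L^3\rceil$ weak strata, they are negligible. Otherwise put $b_x=1+|f_{x1}|$. Let $\mathcal T$ consist of the $\lceil J/L^3\rceil$ weak strata with the largest $b_x$, and let $b_*=\min_{x\in\mathcal T}b_x$. The set $\mathcal T$ is $\mathcal A$-measurable and negligible.

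The strata with $|D_x|\le L^{-3}$ are also negligible. Indeed, Berry–Esseen bounds the conditional probability of this event by $C(L^{-3}+m^{-1/2})$.

Each remaining weak stratum has $|F_{xz}|\le Cb_*\sqrt L$ and $|D_x|>L^{-3}$. Their total contribution to $|B|$ is at most
$$C\rho\tau b_*JL^4. \tag{S7}$$

We compare this with $M$. Apply Lemma S2(b) with $v=J^{-1/4-\varepsilon/4}$. Given $\mathcal A$, each stratum in $\mathcal T$ independently satisfies $|D_x|\le v$ and $|F_{x1}|\ge c_1$ with probability at least $J^{-1+\varepsilon/4-o(1)}$. With probability tending to one, at least one stratum does so. For that stratum,
$$b_*\le b_x\le1+|F_{x1}|+C\sqrt L\le C\sqrt L\,|F_{x1}|.$$
Therefore
$$M\ge c_1\tau|F_{x1}|/D_x^2\ge c_1\tau b_*L^{-1/2}J^{1/2+\varepsilon/2}.$$
It follows that (S7) is at most $C\rho\sqrt J\,L^{9/2}J^{-\varepsilon/2}M=o(\kappa_nM)$.

Combining the two groups proves the lemma, since $\varepsilon$ is arbitrary. ∎

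**Step 5: Lower bound on coverage.** The bound is trivial for $\kappa=\infty$, so let $\kappa<\infty$.

Along a subsequence with bounded $J$, we have $\kappa=0$, and (S3) gives $B=O_p(\rho S)=o_p(S)$. Along a subsequence with $J\to\infty$, Lemma S3 applies.

In either case, fix $\varepsilon>0$ and let $b$ be $B/S$ clipped to $[-\kappa-\varepsilon,\kappa+\varepsilon]$. Then $B-bS=o_p(M)$. By (S1) and (S4),
$$|\hat\theta-\theta|/\hat V^{1/2}\le|N+b|+o_p(1).$$
The variable $b$ is $\mathcal B$-measurable, and $\Phi(z^*-b)-\Phi(-z^*-b)$ decreases in $|b|$. Lemma S1 therefore bounds the limiting coverage below by the right side of (2) with $\kappa+\varepsilon$ in place of $\kappa$. Now let $\varepsilon\downarrow0$.

**Step 6: Attainment.** First suppose $0<\kappa<\infty$. Then $J\to\infty$ and $\rho^2\asymp L/J$. Fix $\varepsilon\in(0,0.2)$ and use Example 1 with $\delta=\tfrac12$.

By continuity, we can choose $(\gamma,\omega)$ with $\max(\gamma,\omega)=\tfrac12$ such that
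$$\sqrt{p/2}\;\gamma(1-\omega^2)/\omega=(1-\varepsilon)\rho. \tag{S8}$$
This choice has $\omega\ge c_1\min(1,\sqrt p/\rho)$, so $m\omega^2/L\to\infty$. Set
$$\mu^2=(3/2+\varepsilon)L,\qquad \zeta=\mu\sqrt{2/m}\,/\omega\longrightarrow0 .$$

In each external cell,
$$\operatorname{Cov}(Y-h,W)=-p\gamma(1-\omega^2)/(4\omega),\qquad \sigma_{xz}^2\sim p/2,\qquad w_{xz}\to\tfrac12.$$
Hence $r_{xz}\sim-(1-\varepsilon)\rho$. By (S2), the law belongs to $\mathcal P_n(\rho)$ for large $n$.

All sample means of $W$ have errors $O_p(\sqrt{L/m})=o_p(\omega)$, uniformly over cells. With probability tending to one, and uniformly in $x$, we therefore have
$$\mu_x\sim\mu,\qquad a_x\to(-1,1)/\sqrt2,\qquad \tau_{xz}\sim\sqrt2\,\tau,$$
$$F_{x1}\sim f_{x1}\sim-F_{x0}\sim-f_{x0}\sim(\omega/4)\sqrt{m/2}.$$
Thus all strata are strong and $\bar u_x$ is asymptotically parallel to $a_x$. For a common number $K$, we have $\|u_x\|\sim K/|D_x|$ and $\|\bar u_x\|\sim K/\mu$.

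Lemma S2(a) gives
$$P(|D_x|\le v\mid\mathcal A)\le vJ^{-3/4-\varepsilon/2+o(1)},\qquad J^{-1/4}\le v\le1.$$
By a union bound, $\min_x|D_x|>J^{-1/4}$ with probability tending to one. In particular, the estimator exists. Summing over dyadic values of $v$ gives
$$E\{D_x^{-4}I(J^{-1/4}<|D_x|\le1)\mid\mathcal A\}\le J^{-\varepsilon/2+o(1)}.$$
Together with $P(I_x=0\mid\mathcal A)\le Ce^{-c_1\sqrt L}$, this shows that strata with $I_x=0$ contribute $o_p(J/L^2)$ to both $\sum_xD_x^{-2}$ and $\sum_xD_x^{-4}$. The other strata have $D_x\sim\mu$. Hence
$$\sum_xD_x^{-2}=\{1+o_p(1)\}J/\mu^2,\qquad \sum_xD_x^{-4}=o_p(J/\mu^2).$$

The first relation gives $S/\bar S\to1$ in probability. Since $\rho\sqrt L\to0$, (S5) applies, and the second relation gives $\hat V/S^2\to1$. Finally, (S6) gives
$$B/S\longrightarrow\kappa_\varepsilon:=(1-\varepsilon)(1+2\varepsilon/3)^{-1/2}\kappa$$
in probability. The studentized estimator therefore converges to $N(\kappa_\varepsilon,1)$. Letting $\varepsilon\downarrow0$ proves the matching upper bound on worst-case coverage.

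If $\kappa=0$, use Example 1 with $\gamma=0$ and $\zeta=\omega=\delta=\tfrac12$. Then $r_{xz}=0$, $B=0$, and all $|D_x|$ have order $\sqrt m$ with probability tending to one. By (S5), coverage tends to $1-\alpha$.

If $\kappa=\infty$, then $\mathcal P_n(\rho)$ eventually contains $\mathcal P_n(\kappa'\sqrt{3L/(2J)})$ for each finite $\kappa'$. Apply the finite case and let $\kappa'\to\infty$. ∎

### S1.3 Proof of Corollary 1

In each stratum, the slope of $h$ is the risk difference between the two levels of $U$ divided by their difference in NCO prevalence. Thus $|h|\le p+p/\omega_0$ on $\mathcal R_n(\omega_0)$. Since $r_{xz}^2\sigma_{xz}^2$ is the cell variance of $g-h$, (S2) gives
$$\mathcal R_n(\omega_0)\subseteq\mathcal P_n(C\sqrt p/\omega_0).$$
Theorem 2 proves validity when $Jp/L\to0$.

Conversely, suppose $Jp/L\ge\eta>0$ along a subsequence. Take $\rho=\tfrac12\sqrt{\eta L/J}\le\tfrac12\sqrt p$. Equation (S8) then has a solution with $\omega=\tfrac12$ and $\gamma\le\tfrac12$. The laws in Step 6 therefore belong to $\mathcal R_n(\omega_0)$, and they correspond to $\kappa=\sqrt{\eta/6}>0$. Uniform validity fails. If $Jp/L\to\infty$, we may take $\eta$ arbitrarily large, so the worst-case coverage tends to zero.

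The two forms of the threshold are equivalent because the inverse of $s\mapsto s/\log(es)$ is asymptotic to $s\log s$. ∎

### S1.4 Proof of Theorem 3

Omit the stratum index. Put $e_n=\sqrt p/(1+\sqrt n\zeta)$, so that $e_n\le\sqrt p$ and $e_n/p\to\infty$. We have
$$\hat\theta=\hat y_0+\hat\beta(\hat w_*-\hat w_0),\qquad \hat\beta=\frac{\hat y_1-\hat y_0}{\hat w_1-\hat w_0}.$$
Here $\hat y_0=O_p(p)$ and $\hat w_*-\hat w_0\to1/8$ in probability.

The denominator equals $\zeta/2$ plus asymptotically normal noise of variance $2/n$. Thus $\sqrt n|\hat w_1-\hat w_0|/(1+\sqrt n\zeta)$ and its reciprocal are both $O_p(1)$. Because $\gamma=0$, the outcomes are independent of $\mathcal B$. Conditionally on $\mathcal B$, the variable $\sqrt{n/(4p)}\,(\hat y_1-\hat y_0)$ has a standard normal limit.

It follows that $|\hat\theta|/e_n$ and its reciprocal are $O_p(1)$, and that $P(0<\hat\theta<1)\to1/2$. Also,
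$$\max_i|\hat q_i|=O_p\{(n|\hat w_1-\hat w_0|)^{-1}\},\qquad \sum_i(Y_i-\hat h_i)^2=O_p(np).$$
The second term of (1) is at most $\hat\beta^2/n_0$. Hence $\hat V=O_p(e_n^2)$.

On $0<\hat\theta<1$, put $A=-\log\hat\theta$ and $A_0=-\log\theta$. Then $A_0-A\to\infty$ in probability, and $A\ge A_0/2-O_p(1)$. The transformed standard error is
$$\hat V^{1/2}/(\hat\theta A)=O_p(1/A_0),$$
whereas
$$\Lambda(\theta)-\Lambda(\hat\theta)=\log(A_0/A)\ge(A_0-A)/A_0.$$
The studentized difference tends to $+\infty$. Since $\Lambda$ is decreasing, this proves (a).

The incidence $\hat\theta_a$ in the inert arm satisfies $-\log\hat\theta_a=A_0+o_p(1)$, because $np\to\infty$. Its transformed standard error is $o_p(1/A_0)$. The sandwich standard error of a difference is at most the sum of the two standard errors. The same calculation with $\hat\theta_a$ in place of $\theta$ therefore proves (b). ∎

### S1.5 Proof of Theorem 4

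(a) On $\mathcal R_n(1/20)$, Corollary 1 applies, and screening cannot reduce coverage. Any other law in $\mathcal R_n(0)$ has a stratum in which the NCO prevalences at the two levels of $U$ differ by less than $1/20$. The primary $Z$–$W$ risk difference there equals this difference times a difference of two probabilities, so its absolute value is also below $1/20$. Cell sizes diverge. With probability tending to one, the screen therefore returns $[0,1]$.

(b) Under $P^\circ$, the primary risk difference is $1/8$, so the screen passes with probability tending to one. The differences $\hat w_*-\hat w_z$ are $O_p(n^{-1/2})$, and $\sqrt n(\hat w_1-\hat w_0)$ has a nondegenerate normal limit. Thus $\max_i|\hat q_i|=O_p(1/n)$ and $\hat\beta=O_p(\sqrt p)$. Formula (1) gives $\hat V=O_p(p/n)$.

For the lower bound, let $P'$ be Example 1 with $\zeta=\omega=1/n$ and $\gamma=\delta=\tfrac12$. Both laws belong to $\mathcal R_n(0)$, and their targets are $p/2$ and $5p/8$. Give any active-arm outcomes the same distribution under both laws, independently of the other variables.

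Compare each law with the reference law under which $R,Z,W$ are independent and uniform and $Y$ is an independent Bernoulli$(p/2)$ variable. An external observation has likelihood ratio
$$1+\omega\zeta(2Z-1)(2W-1)+\gamma_Y\{\zeta(2Z-1)+\omega(2W-1)\},$$
where $\gamma_1=\gamma$ and $\gamma_0=-\gamma p/(2-p)$. A primary observation without $Z$ has likelihood ratio $1+\omega\delta(2W-1)$. Event times add no information given $Y$.

Under both $P^\circ$ and $P'$, these ratios are uniformly $1+O(1/n)$. Each $n$-sample law thus has $\chi^2$ divergence $O(1/n)$ from the reference, and their total variation distance tends to zero.

Under $P^\circ$, a uniformly valid interval that ignores the primary $Z$ must therefore contain both $p/2$ and $5p/8$ with probability at least $1-2\alpha-o(1)$. Its length is then at least $p/8$. ∎
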